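\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sample Complexity of $\ell^1$-TV Regularization:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wang and Jin stated a closed-form bound on the statistical dimension of the descent cone of the $\ell^1$-TV penalty, and deduced a recovery guarantee for Gaussian measurements. Both statements are false in general, because a term is missing from the denominator of the bound. We restore this term and prove the corrected theorem by counting the sign changes and turning points of a randomly perturbed signal. For every pair of positive weights, the coefficient of the restored term cannot be lowered. We also prove the original inequality, unchanged, when one weight is small enough compared with the other.
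\end{abstract}

\section{Introduction}

Compressed sensing asks how many linear measurements
\[
\bs y=\bs A\bs x^\ast+\bs e,\qquad \bs A\in\R^{m\times n},\quad \|\bs e\|_2\le\epsilon,
\]
determine a structured signal $\bs x^\ast$ up to the noise level. For signals with few nonzero entries and few jumps, a natural choice is to minimize the fused lasso penalty \cite{TSRZK}:
\begin{equation}\label{model}
\min_{\bs x\in\R^n}\ f(\bs x):=\lambda_1\|\bs x\|_1+\lambda_2\|\bs D\bs x\|_1\quad\text{s.t.}\quad\|\bs A\bs x-\bs y\|_2\le\epsilon .
\end{equation}
Here $[\bs D\bs x]_i=x_{i+1}-x_i$ for $1\le i<n$, so that $\|\bs D\bs x\|_1$ is the total variation (TV) of $\bs x$.

Let $s_r=\|\bs x\|_0$ and $s_g=\|\bs D\bs x\|_0$, and let $s_0$ be the number of indices $i$ with $x_i=x_{i+1}=0$. For $c\ge0$, define
\begin{equation}\label{phi}
\Phi_c=n-\frac6\pi\,
\frac{\big[\lambda_1(n-s_r)+\sqrt2\lambda_2(n-1-s_g)\big]^2}
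{3n\lambda_1^2+4(2n+s_g-4)\lambda_2^2+\big(12\min\{s_r,s_g\}+c\,s_0\big)\lambda_1\lambda_2}.
\end{equation}
The main theorem of Liu, Wang and Jin \cite[Theorem 3.1]{LWJ} asserts that the descent cone of $f$ at $\bs x$ has statistical dimension at most $\Phi_0$. Their Theorem 3.2 concludes that slightly more than $\Phi_0$ Gaussian measurements suffice.

\emph{This theorem cannot be proved as stated, because it is false.} For $n=1000$, $\lambda_1=\lambda_2=1$ and $\bs x=(1,0,\dots,0)$, we have $s_r=s_g=1$ and
\[
\Phi_0=1000-\frac6\pi\cdot\frac{(999+998\sqrt2)^2}{11000}<-8,
\]
whereas a statistical dimension is nonnegative. We therefore give a short proof of a corrected statement, and determine how much of the original one survives. Our contributions are the following.
\begin{itemize}
\item We prove the bound and the recovery guarantee with $\Phi_6$ in place of $\Phi_0$ (Theorems \ref{main} and \ref{recovery}). The proof of the bound consists of one deterministic identity and two elementary counts.
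\item We show that both statements fail for every $c<6$ and every pair of positive weights (Theorem \ref{sharp}). Thus the correction is forced by the problem and is not a loss in our argument.
\item We prove the original bound $\Phi_0$ for sufficiently unbalanced weights (Theorem \ref{range}). This covers the weights selected in the sampling experiments of \cite{LWJ}.
\end{itemize}
The first item does not depend on the other two.

We next describe what is taken from earlier work. Bounding the statistical dimension by the distance from a Gaussian vector to a multiple of a subgradient is a standard method \cite{CRPW,ALMT}. Our subgradient is the one chosen for TV by Daei, Haddadi and Amini \cite{DHA} and for $\ell^1$-TV in \cite{LWJ}, and the count of adjacent pairs in \eqref{count2} is also from \cite{DHA}. The simplification lies in how this subgradient is evaluated. In \cite{LWJ} it is split into four pieces, the squared distance is expanded into fifteen terms, and Grothendieck's arcsine identity is applied. We view it as the gradient of $f$ at a nearby point, where its norm depends only on the numbers of sign changes and turning points. The expansion disappears, and the arcsine identity is replaced by the probability $2/3$ familiar from Bienaym\'e's classical turning point test.

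Genzel, Kutyniok and M\"arz \cite[Proposition 2.7]{GKM} give a closed-form bound of the same shape for general analysis operators. Applied to $f$, it already contains a term in $s_0$, with coefficient $6\sqrt2$ instead of $6$, and its $\lambda_2^2$ term is in general larger. The clipping used for Theorem \ref{range} is the usual device for the $\ell^1$ norm \cite{CRPW}, and also appears in \cite{GKM}.

Section \ref{s2} fixes notation and quotes two general facts. Section \ref{s3} states the corrected guarantee, and Section \ref{s4} examines the original bound. The proofs are in Section \ref{s5}, and Section \ref{s6} concludes. References to \cite{LWJ} follow the arXiv text.

\section{Preliminaries}\label{s2}

Throughout, $n\ge2$, the weights $\lambda_1,\lambda_2\ge0$ are not both zero, $[a]_+=\max\{a,0\}$, and $\bs g\sim\mathcal N(\bs0,\bs I_n)$. We write $\mathbb S_G$ for the support of $\bs D\bs x$. For a vector $\bs v$ without zero entries, $C(\bs v)=|\{i:v_iv_{i+1}<0\}|$ is its number of sign changes.

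\begin{definition}[\cite{ALMT}]
The descent cone of $f$ at $\bs x$ is
\[
\mathcal D(f,\bs x)=\{\bs v: f(\bs x+\eta\bs v)\le f(\bs x)\text{ for some }\eta>0\}.
\]
A convex cone $\mathbb K$ has polar $\mathbb K^\circ=\{\bs z:\langle\bs z,\bs v\rangle\le0\ \forall\bs v\in\mathbb K\}$ and statistical dimension $\delta(\mathbb K)=\E[\dist^2(\bs g,\mathbb K^\circ)]$.
\end{definition}

By Moreau's decomposition, we also have
\begin{equation}\label{moreau}
n-\delta(\mathbb K)=\E[\dist^2(\bs g,\mathbb K)].
\end{equation}

The next two results hold for every convex penalty. They serve only to translate estimates of $\delta$ into statements about recovery. In both, $\bs A$ has independent standard normal entries and $\delta=\delta(\mathcal D(f,\bs x^\ast))$.

\begin{lemma}[{\cite[Corollary 3.5 and Remark 3.2]{Tropp}}]\label{success}
Let $t>0$ and $\sqrt{m-1}>\sqrt\delta+t$. With probability at least $1-e^{-t^2/2}$, every solution $\hat{\bs x}$ of \eqref{model} satisfies $\|\hat{\bs x}-\bs x^\ast\|_2\le2\epsilon/(\sqrt{m-1}-\sqrt\delta-t)$.
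\end{lemma}

\begin{lemma}[{\cite[Theorem II]{ALMT}}]\label{failure}
Let $\epsilon=0$ and $0<\eta<1$. If $m\le\delta-\sqrt{8n\log(4/\eta)}$, then $\bs x^\ast$ is the unique solution of \eqref{model} with probability at most $\eta$.
\end{lemma}

\section{Corrected recovery guarantee for $\ell^1$-TV regularization}\label{s3}

We begin with the estimate of the statistical dimension, which is proved in Section \ref{p1}.

\begin{theorem}\label{main}
Let $\bs x\in\R^n$. If $0<s_g<n-1$, then
\[
\delta(\mathcal D(f,\bs x))\le\Phi_6 .
\]
If $s_g\in\{0,n-1\}$, the same holds with $2n+s_g-\frac52$ in place of $2n+s_g-4$ in \eqref{phi}.
\end{theorem}

\begin{remark}
If $\lambda_1\lambda_2s_0=0$, then $\Phi_6=\Phi_0$. In particular, $\lambda_1=0$ gives the TV bound of \cite{DHA}. To obtain a bound in terms of $s_r$ and $s_g$ alone, use $s_0\le n-\max\{s_r,s_g\}$. For $n=1000$, $(s_r,s_g)=(50,25)$ and $\lambda_1=\lambda_2$, this gives $395$, where \cite[Table 1]{LWJ} reports $92$.
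\end{remark}

\begin{remark}
The missing term comes from \cite[Lemma 6.2]{LWJ}, which claims that
\[
(\sign g_{i+1}-\sign g_i)\,\sign(g_{i+1}-g_i)
\]
has mean zero. This variable equals $|\sign g_{i+1}-\sign g_i|$, so its mean is $1$. Separately, the count of adjacent pairs in \cite{LWJ} requires $0<s_g<n-1$, and some adjustment outside that range is necessary. Indeed, for $\bs x=(1,1)$ and $\lambda_2=2\lambda_1$, formula \eqref{phi} gives $2-8/\pi<0$ for every $c$.
\end{remark}

The recovery guarantee is now immediate; see Section \ref{p2}.

\begin{theorem}\label{recovery}
Let $\Phi$ be the bound of Theorem \ref{main} at $\bs x^\ast$, let $\bs A$ have independent standard normal entries, and let $t>0$. If $m>(\sqrt\Phi+t)^2+1$, then with probability at least $1-e^{-t^2/2}$ every solution $\hat{\bs x}$ of \eqref{model} satisfies
\[
\|\hat{\bs x}-\bs x^\ast\|_2\le\frac{2\epsilon}{\sqrt{m-1}-\sqrt\Phi-t}.
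\]
\end{theorem}

\begin{remark}
The denominator in \cite[Theorem 3.2]{LWJ} has $\Phi_0$ instead of $\sqrt{\Phi_0}$, evidently a misprint. That theorem fails even for $\epsilon=0$, where the misprint is irrelevant. Take $n=10^5$, $\lambda_1=\lambda_2=1$, and $x_i^\ast=(-1)^i$ for $i\le400$, with all other entries zero. Then $193<\Phi_0<194$, so $m=360$ and $t=5$ are admissible there. Along vectors supported on the first $400$ coordinates, $f$ is affine near $\bs x^\ast$. Hence it is locally constant along a subspace of dimension $399$. This subspace meets the kernel of every $360\times n$ matrix nontrivially, so $\bs x^\ast$ is never the unique solution.
\end{remark}

\section{Range of validity of the original bound}\label{s4}

One might hope that a smaller correction suffices, or that none is needed for some positive weights. The next theorem, proved in Section \ref{p3}, rules out both possibilities.

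\begin{theorem}\label{sharp}
Fix $\lambda_1,\lambda_2>0$ and $0\le c<6$, and set
\[
\gamma=\frac{(6-c)\lambda_1\lambda_2}{24(\lambda_1+2\lambda_2)^2}.
\]
Let $x_i=(-1)^i$ for $i\le n-\lfloor\gamma n\rfloor$ and $x_i=0$ otherwise. For all large $n$, we have $\Phi_c>0$ and
\[
\delta(\mathcal D(f,\bs x))\ge\Phi_c+\gamma^4n/5 .
\]
With $m=\lceil\Phi_c+\gamma^4n/10\rceil$ noiseless Gaussian measurements of $\bs x$, the probability that $\bs x$ is the unique solution of \eqref{model} tends to zero as $n\to\infty$.
\end{theorem}

For each fixed $t$, this $m$ eventually exceeds $(\sqrt{\Phi_c}+t)^2+1$, so Theorem \ref{recovery} also fails with $\Phi_c$. The original bound does hold if the ratio of the weights is restricted in terms of the signal. The proof is in Section \ref{p4}.

\begin{theorem}\label{range}
Let $0<s_g<n-1$, and suppose that
\begin{equation}\label{cond}
25n\lambda_2\le(n-s_r)\lambda_1\qquad\text{or}\qquad25n\lambda_1\le(n-1-s_g)\lambda_2 .
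\end{equation}
Then $\delta(\mathcal D(f,\bs x))\le\Phi_0$, and Theorem \ref{recovery} holds at $\bs x^\ast=\bs x$ with $\Phi=\Phi_0$.
\end{theorem}

\begin{remark}
For the ratio $\lambda_1/\lambda_2=10^{-3}$ selected in \cite[Section 5.1]{LWJ}, condition \eqref{cond} holds whenever $s_g+1\le0.975n$, which includes all the sparsity levels tested there. The condition also has the right order. For $c=0$ we have $\gamma\ge\frac1{36}\min\{\lambda_1/\lambda_2,\lambda_2/\lambda_1\}$, so Theorem \ref{sharp} shows that $25$ cannot be replaced by $1/37$ for any positive weights.
\end{remark}

\section{Technical proofs}\label{s5}

\subsection{Proof of Theorem \ref{main}}\label{p1}

The following identity gives the norm of the gradient of $f$ at a generic point.

\begin{lemma}\label{identity}
Suppose that $\bs w$ and $\bs D\bs w$ have no zero entries. Put $\bs\sigma=\sign(\bs w)$, $\bs\tau=\sign(\bs D\bs w)$ and $\bs z=\lambda_1\bs\sigma+\lambda_2\bs D^\top\bs\tau$. Then
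\[
\|\bs z\|_2^2=n\lambda_1^2+4C(\bs w)\lambda_1\lambda_2+\big(2+4C(\bs D\bs w)\big)\lambda_2^2 .
\]
\end{lemma}

\begin{proof}
Clearly $\|\bs\sigma\|_2^2=n$. Since the sign function is nondecreasing, $(\sigma_{i+1}-\sigma_i)\tau_i=|\sigma_{i+1}-\sigma_i|$, and so $\langle\bs D\bs\sigma,\bs\tau\rangle=2C(\bs w)$. Finally, $\bs D^\top\bs\tau=(-\tau_1,\tau_1-\tau_2,\dots,\tau_{n-2}-\tau_{n-1},\tau_{n-1})$ has squared norm $2+4C(\bs D\bs w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\Phi_c=n-\mu^2/V_c$, where $3V_c$ is the long denominator in \eqref{phi} and
\[
\mu=\sqrt{2/\pi}\,\big[\lambda_1(n-s_r)+\sqrt2\lambda_2(n-1-s_g)\big].
\]
Let $\bs w=\bs x+\eta\bs g$, with $\eta=\eta(\bs g)>0$ so small that the nonzero entries of $\bs x$ and $\bs D\bs x$ keep their signs. Lemma \ref{identity} applies almost surely. The entries of $\bs\sigma$ and $\bs\tau$ are the signs of $\bs x$ and $\bs D\bs x$ where these are nonzero, and the signs of $\bs g$ and $\bs D\bs g$ elsewhere. As $\E|g_i|=\sqrt{2/\pi}$ and $[\bs D\bs g]_i\sim\mathcal N(0,2)$, we get $\E\langle\bs g,\bs z\rangle=\mu$.

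We have $\langle\bs z,\bs v\rangle\le f(\bs v)$ for all $\bs v$, with equality at $\bs v=\bs x$. Thus $\langle\bs z,\bs v-\bs x\rangle\le0$ whenever $f(\bs v)\le f(\bs x)$, which means that $\bs z\in\mathcal D(f,\bs x)^\circ$. Hence, for every $t\ge0$,
\begin{equation}\label{quad}
\delta(\mathcal D(f,\bs x))\le\E\|\bs g-t\bs z\|_2^2=n-2t\mu+t^2\E\|\bs z\|_2^2 .
\end{equation}

It remains to count sign changes. The probability that $\sigma_i\ne\sigma_{i+1}$ is $\frac12$ if $x_i=x_{i+1}=0$, and $\frac12|\sign x_{i+1}-\sign x_i|$ otherwise. Therefore
\begin{equation}\label{count1}
\E C(\bs w)=\tfrac12s_0+\tfrac12\|\bs D\sign(\bs x)\|_1\le\tfrac12s_0+\min\{s_r,s_g\}.
\end{equation}
The probability that $\tau_{i-1}\ne\tau_i$ is at most $1$ if both $i-1$ and $i$ lie in $\mathbb S_G$, and is $\frac12$ if exactly one does. If neither does, it is the probability $\frac23$ that $g_i$ is not the median of $g_{i-1},g_i,g_{i+1}$. A set of $k\ge1$ integers contains at most $k-1$ adjacent pairs, so for $0<s_g<n-1$,
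\begin{equation}\label{count2}
2+4\E C(\bs D\bs w)\le2+4\Big(\frac{n-2}2+\frac{s_g-1}2+\frac{n-2-s_g}6\Big)=\frac43(2n+s_g-4).
\end{equation}
Lemma \ref{identity} now gives $\E\|\bs z\|_2^2\le V_6$, and $t=\mu/V_6$ in \eqref{quad} proves the bound.

If $s_g\in\{0,n-1\}$, one numerator in \eqref{count2} equals $-1$ and must be replaced by $0$. This adds at most $2$ to the right-hand side, which turns $-4$ into $-\frac52$.
\end{proof}

\subsection{Proof of Theorem \ref{recovery}}\label{p2}

By Theorem \ref{main} and the assumption on $m$, we have $\sqrt{m-1}-\sqrt\delta-t\ge\sqrt{m-1}-\sqrt\Phi-t>0$. Now apply Lemma \ref{success}. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{p3}

Here and in Section \ref{p4} the weights are positive, and we keep the notation of Section \ref{p1}. Let $\bs\psi_1,\dots,\bs\psi_{2n-1}$ be the rows of $\lambda_1\bs I_n$ and $\lambda_2\bs D$, and put
\[
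\mathbb J=\{j:\langle\bs\psi_j,\bs x\rangle=0\},\qquad \bs q_j=\bs\psi_j/\|\bs\psi_j\|_2,\qquad N_j=\langle\bs q_j,\bs g\rangle .
\]
Then $\bs z=\sum_ju_j\bs\psi_j$, where $u_j=\sign N_j$ for $j\in\mathbb J$ and $u_j=\sign\langle\bs\psi_j,\bs x\rangle$ otherwise. Also, $\mu=\sqrt{2/\pi}\sum_{j\in\mathbb J}\|\bs\psi_j\|_2$. The plan is to show that $\bs g-t\bs z$ is close to a descent direction, so that \eqref{quad} is nearly an equality.

\medskip\noindent\emph{Step 1: the size of $\Phi_c$.}
Rescale so that $\lambda_1+2\lambda_2=1$. Then $\|\bs z\|_\infty\le1$ and $\gamma\le1/32$. Let $k=\lfloor\gamma n\rfloor$ and $s=n-k$, with $n$ large. We have $s_r=s_g=s$, $s_0=k-1$ and $\|\bs D\sign(\bs x)\|_1=2s-1$, and \eqref{count2} is an equality. Hence $V:=\E\|\bs z\|_2^2=V_6-2\lambda_1\lambda_2$, and
\[
V-V_c=8\gamma(k-1)-2\lambda_1\lambda_2=8\gamma^2n+O(1).
\]
Since $z_i=x_i$ for $2\le i\le s$, we have $0.9n\le V\le n$. Since $1/\sqrt2\le\lambda_1+\sqrt2\lambda_2\le1$, we have $0.5\gamma n\le\mu\le0.8\gamma n$. It follows that $V_c\ge n/2$, that $\Phi_c>0$, and that
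\[
t:=\mu/V\le\gamma,\qquad R:=\mu/\sqrt V\in[\gamma\sqrt n/2,\ \gamma\sqrt n].
\]
The inequality $(1-a)^{-1/2}\ge1+a/2$, with $a=(V-V_c)/V$, gives
\begin{equation}\label{lower}
\sqrt{n-\Phi_c}=\mu/\sqrt{V_c}\ge(1+4\gamma^2)R-O(1).
\end{equation}

\noindent\emph{Step 2: a descent direction.}
For each $\bs v$ and all small $\eta>0$, we have $f(\bs x+\eta\bs v)=f(\bs x)+\eta h(\bs v)$, where
\[
h(\bs v)=\sum_{j\notin\mathbb J}u_j\langle\bs\psi_j,\bs v\rangle+\sum_{j\in\mathbb J}|\langle\bs\psi_j,\bs v\rangle| .
\]
Moreover, $h(\bs v-b\bs x)=h(\bs v)-bf(\bs x)$ for all real $b$. With $\bs r=\bs g-t\bs z$, the vector $\bs r-h(\bs r)\bs x/f(\bs x)$ is therefore a zero of $h$, and so lies in $\mathcal D(f,\bs x)$. By \eqref{moreau} and Minkowski's inequality,
\begin{equation}\label{mink}
\sqrt{n-\delta}\le R+\frac{\|\bs x\|_2}{f(\bs x)}\big(\E[h(\bs r)^2]\big)^{1/2},
\qquad\text{where}\quad\frac{\|\bs x\|_2}{f(\bs x)}=\frac{\sqrt s}{s-\lambda_2}\le\frac{3}{2\sqrt V}.
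\end{equation}
Since $|\langle\bs q_j,\bs z\rangle|\le\|\bs q_j\|_1\le\sqrt2$, we have
\[
0\le h(\bs r)-\langle\bs z,\bs r\rangle=2\sum_{j\in\mathbb J}\big[-u_j\langle\bs\psi_j,\bs r\rangle\big]_+\le2\sum_{j\in\mathbb J}\|\bs\psi_j\|_2\big[\sqrt2t-|N_j|\big]_+ .
\]
The choice of $t$ gives $\E\langle\bs z,\bs r\rangle=0$, and $|N_j|$ has density at most $\sqrt{2/\pi}$. Thus $0\le\E h(\bs r)\le2t^2\mu\le2\gamma^2\mu$. Each of the $2n-1$ summands of $h(\bs r)$ has bounded second moment and depends on at most four consecutive entries of $\bs g$. Each is therefore independent of all but a bounded number of the others, and $h(\bs r)$ has variance $O(n)$. Now \eqref{mink} yields
\begin{equation}\label{upper}
\sqrt{n-\delta}\le(1+3\gamma^2)R+O(1).
\end{equation}

\noindent\emph{Step 3: comparison.}
Squaring \eqref{lower} and \eqref{upper} and subtracting gives $\delta-\Phi_c\ge\gamma^2R^2-O(\sqrt n)\ge\gamma^4n/5$ for large $n$. For the stated $m$ we have $(\delta-m)/\sqrt n\to\infty$, so Lemma \ref{failure} proves the last assertion. \qed

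\subsection{Proof of Theorem \ref{range}}\label{p4}

By Theorem \ref{main}, we may assume $\lambda_1\lambda_2s_0>0$. Take $t=\mu/V_0$. Since $\E\|\bs z\|_2^2\le V_6$,
\begin{equation}\label{excess}
\E\|\bs g-t\bs z\|_2^2\le\Phi_0+2t^2\lambda_1\lambda_2s_0 .
\end{equation}
We cancel the last term by shrinking some of the random signs in $\bs z$.

Let $\mathbb I\subset\mathbb J$ index pairwise orthogonal rows of a common length $\ell$. Put $a=t\ell$, $b_j=[a-|N_j|]_+$ and $\bs p=t\bs z-\sum_{j\in\mathbb I}b_ju_j\bs q_j$. The vector $\bs p/t$ arises from $\bs z$ by multiplying each $u_j$ with $j\in\mathbb I$ by $1-b_j/a\in[0,1]$. Hence $\bs p\in\mathcal D(f,\bs x)^\circ$, by the argument preceding \eqref{quad}. Orthogonality gives
\begin{equation}\label{expand}
\|\bs g-\bs p\|_2^2=\|\bs g-t\bs z\|_2^2+\sum_{j\in\mathbb I}\Big(2b_j\big(|N_j|-tu_j\langle\bs q_j,\bs z\rangle\big)+b_j^2\Big).
\end{equation}
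For $j\in\mathbb I$, we claim that
\[
\E\big[b_ju_j\langle\bs q_j,\bs z\rangle\big]=\sum_i\langle\bs q_j,\bs\psi_i\rangle\E[b_ju_ju_i]\ge\ell\,\E b_j .
\]
The term $i=j$ equals the right-hand side, and the terms with $i\notin\mathbb J$ vanish by symmetry. For any other $i$, the conditional law of $\langle\bs\psi_i,\bs g\rangle$ given $N_j$ is normal with mean $\langle\bs q_j,\bs\psi_i\rangle N_j$. So $\E[u_i\mid N_j]$ has the sign of $\langle\bs q_j,\bs\psi_i\rangle u_j$, and the term is nonnegative. This proves the claim.

Consequently, the $j$th summand in \eqref{expand} has mean at most $\E[2b_j(|N_j|-a)+b_j^2]=-\E[b_j^2]$. By concavity, $\mathrm P(|N_j|\le v)\ge2v/3$ for $0\le v\le1$. If $a\le1$, then
\[
\E[b_j^2]=\int_0^a2(a-v)\,\mathrm P(|N_j|\le v)\,dv\ge\frac29a^3 .
\]
In view of \eqref{excess}, we obtain $\delta\le\E\|\bs g-\bs p\|_2^2\le\Phi_0$ provided that
\begin{equation}\label{need}
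t\ell\le1\qquad\text{and}\qquad|\mathbb I|\,t\ell^3\ge9\lambda_1\lambda_2s_0 .
\end{equation}
We verify \eqref{need} in the two cases of \eqref{cond}, using $V_0\le n(\lambda_1+2\lambda_2)^2$.

In the first case, take the rows of $\lambda_1\bs I_n$ at the zeros of $\bs x$. Then $\ell=\lambda_1$ and $|\mathbb I|=n-s_r\ge s_0$. The hypothesis implies $\lambda_2\le\lambda_1/25$ and
\[
19n\lambda_2\le\mu\le n\ell,\qquad n\ell^2\le V_0\le1.08^2\,n\lambda_1^2 .
\]
Thus $t\ell\le1$ and $t\ell^3\ge16\lambda_1\lambda_2$.

In the second case, let $k=n-1-s_g$. Among the $k$ rows of $\lambda_2\bs D$ at the zeros of $\bs D\bs x$, take those whose index has the more frequent parity. They are pairwise orthogonal, with $\ell=\sqrt2\lambda_2$ and $|\mathbb I|\ge k/2\ge s_0/2$. The hypothesis implies $\lambda_1\le\lambda_2/25$ and
\[
28n\lambda_1\le\mu\le k\ell,\qquad k\ell^2\le V_0\le2.04^2\,n\lambda_2^2 .
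\]
Thus $t\ell\le1$ and $t\ell^3\ge18\lambda_1\lambda_2$.

So \eqref{need} holds in both cases. The recovery statement follows as in Section \ref{p2}. \qed

\section{Conclusion and discussions}\label{s6}

The sample complexity bound of \cite{LWJ} needs the additional term $6\lambda_1\lambda_2s_0$ in its denominator, and no smaller coefficient works. With this term, the bound follows from counting sign changes and turning points. Without it, the bound remains valid under \eqref{cond}.

{\bf Interaction of the two penalties.}
On a run of zeros, a sign change of the perturbed signal fixes the direction of the corresponding step. The $\ell^1$ and TV parts of the subgradient are therefore positively correlated, and the restored term records this overlap.

{\bf Scope.}
Theorem \ref{sharp} shows that $6$ is optimal within the family \eqref{phi}. It does not say that $\Phi_6$ is close to the statistical dimension for every signal. The algorithmic results of \cite{LWJ} do not rely on the bound and have not been examined here.

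\end{document}
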